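# Maximum Likelihood Is Inadmissible for Reconstructing Trees from Long Sequences Under the Jukes-Cantor Model

Claude

*Autonomous unpublished manuscript*

Maximum parsimony (MP) sometimes recovers the true tree more often than maximum likelihood (ML), even when ML uses the correct model. Such an advantage is usually explained as a bias that must be paid for on other trees. We show that ML can be outperformed with no such payment. Under the Jukes-Cantor model, for any fixed number $n\ge4$ of taxa and every sufficiently large sequence length, some method has a strictly higher probability than ML of returning the true tree, for every binary tree and all positive, finite edge lengths. This holds however ML breaks ties, and it extends to symmetric models with more than four states. In contrast, ties in MP can be broken so that no method improves on it without a loss somewhere. The gain in our first result is very small, so we also construct a second method, for four taxa. On an open set of parameters in the Farris Zone, ML needs at least a quarter more sites than this method to reach the same very small error probability. At all parameters, the error probability of this method is at most that of ML times a factor that tends to 1 exponentially fast in the sequence length.

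Key words: phylogeny, maximum likelihood, maximum parsimony, admissibility, phylogenetic invariants, Farris Zone.

## Introduction

When the model of sequence evolution is known, maximum likelihood (ML) is widely regarded as the method of choice for estimating a tree. It is statistically consistent (Chang 1996), which maximum parsimony (MP) is not (Felsenstein 1978). For symmetric models with short, discretized edge lengths, the number of sites that ML needs grows with the number of taxa at the best possible rate (Roch and Sly 2017). The well-known failures of likelihood involve an incorrect model (e.g., Štefankovič and Vigoda 2007) or a variant that also optimizes the ancestral sequences (Mossel, Roch, and Steel 2009).

None of this shows that ML makes the best use of a given number of sites. Yang (1997) found cases in which a wrong model recovers the tree more often than the right one, and Siddall (1998) described a "Farris Zone" in which MP does better than ML. Bruno and Halpern (1999) and Swofford et al. (2001) traced these effects to bias. The rival method leans toward a tree that happens to be true, and it suffers when that tree is false.

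Steel and Penny (2000) made the comparison precise in terms of the probability of reconstructing the true tree. They showed that MP can beat ML on each four-taxon tree, so that neither method outperforms the other globally. They also noted that a Bayesian method is best on average over its prior, and that for one specially chosen prior it differs from ML. Their discussion leads to a basic question. Does *any* method outperform ML globally? In the language of decision theory, is the ML tree inadmissible?

Likelihood procedures can be inadmissible in other settings, such as the estimation of several normal means (Stein 1956) and the testing of linear inequalities (Berger 1989). Those arguments do not apply to the choice of a tree, and we know of no earlier answer for any phylogenetic model in which ML is outperformed on every tree.

We prove that the answer is yes for the symmetric model with at least four states, for any number $n\ge4$ of taxa and all sufficiently long sequences. It follows that, in this setting, ML is not a Bayesian method for any prior that gives weight to positive, finite edge lengths. We then observe that MP, with a suitable rule for ties, is admissible. Finally, for four taxa, we show that a substantial advantage over ML in part of the Farris Zone can be had at a vanishing relative cost elsewhere.

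## What Does It Mean to Outperform a Method Globally?

Trees are unrooted and binary, with $n\ge4$ labeled leaves. Sites evolve independently under the *Poisson model* on $r$ states. The state at one vertex is uniformly distributed. On each edge $e$ the state changes with probability $p(e)\in[0,1-1/r]$, and the $r-1$ new states are equally likely. The Jukes-Cantor model is the case $r=4$.

We write $\theta$ for the list of the $p(e)$, which are the same at every site. We call $\theta$ *interior* if $0<p(e)<1-1/r$ for all $e$, that is, if all edge lengths are positive and finite. No molecular clock is assumed.

The data $D$ form an alignment of $k$ sites. A *method* $M$ assigns a tree to each alignment, possibly at random. Following Steel and Penny (2000), the *reconstruction probability* $\rho(M,T,\theta)$ is the probability that $M$ returns $T$ from data generated by $(T,\theta)$. Put

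$$L(T,D)=\max_\theta P(D\mid T,\theta).$$

An *ML method* is any method that always returns a tree maximizing $L(T,D)$. This is the usual form of ML, in which ancestral states are summed out. An *MP method* always returns a tree of minimal parsimony score. Two ML methods, or two MP methods, differ only in how they break ties.

A method $M'$ *dominates* $M$ if $\rho(M',T,\theta)\ge\rho(M,T,\theta)$ for all $(T,\theta)$, with strict inequality somewhere. A method that is not dominated is *admissible*. This is a weak requirement. Even the method that ignores the data and returns one fixed tree meets it, because any change would make that method worse on its favorite tree.

## Can Any Method Outperform ML Globally?

Our main result is proved in section (a) of the appendix.

THEOREM 1. *Let $r\ge4$ and $n\ge4$. There is a $k_0=k_0(n,r)$ such that, for every $k\ge k_0$ and every ML method $M$, some method $M^*$ satisfies*

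$$\rho(M^*,T,\theta)>\rho(M,T,\theta)$$

*for every tree $T$ and every interior $\theta$, with weak inequality for all other $\theta$. In particular, no ML method is admissible.*

The method $M^*$ differs from $M$ only on alignments that have a unique ML tree. The result therefore does not depend on how ties are broken or scored.

The source of the inefficiency can be described simply. We find two neighboring trees $T_1$ and $T_2$, two site patterns $x$ and $y$, and a family of alignments with the following property. ML selects $T_2$ when $x$ and $y$ occur equally often, and it selects $T_1$ otherwise. This happens because, on these alignments, the edge lengths of $T_1$ can be adjusted more freely to fit an excess of either pattern.

Now take an alignment in which $x$ and $y$ are balanced and one site is still to be filled. Filling it with $x$ or $y$ gives $T_1$. Filling it with either of two other patterns, $u_3$ or $z$, gives $T_2$. However, an invariant of the type discovered by Lake (1987) says that

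$$P(x)+P(y)=P(u_3)+P(z)$$

on both trees, for all edge lengths. All four decisions can therefore be reversed without changing any reconstruction probability.

Exchanges of this kind gain nothing by themselves, but they make room for a further exchange. Its effect is proportional to the square of a polynomial that vanishes on $T_2$ and not on $T_1$. It thus helps when $T_1$ is true and costs nothing when any other tree is true.

## Is ML a Bayesian Method Under Some Prior?

Given a prior on $(T,\theta)$, the expected reconstruction probability is maximized by returning a tree of maximal posterior probability (Steel and Penny 2000, Theorem 1). When all trees are equally likely a priori, this is maximum integrated likelihood. One might hope to justify ML by finding a prior, however artificial, under which optimizing the edge lengths and integrating over them select the same tree. Theorem 1 rules this out.

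COROLLARY. *Let $r\ge4$, $n\ge4$, and $k\ge k_0(n,r)$. For every prior that gives positive probability to interior parameters, there is an alignment of $k$ sites for which no ML tree has maximal posterior probability.*

Otherwise some ML method would maximize the expected reconstruction probability, yet the corresponding $M^*$ would have a strictly larger one. The prior may depend on $k$, and it need not have a density.

## Can Any Method Outperform MP Globally?

For MP the situation is different.

THEOREM 2. *For all $r\ge2$, $n\ge4$, and $k\ge1$, some MP method is admissible.*

The short proof, in section (b) of the appendix, combines two known ideas. One is that likelihood reduces to parsimony when all edges are equally short (cf. Felsenstein 1981). The other is the use of a second prior to break ties (Hsuan 1979).

Theorem 2 is not an argument for using MP, which remains inconsistent in the Felsenstein Zone. It does show that, under the Jukes-Cantor model with long sequences, MP can meet a standard statistical requirement that ML cannot meet.

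## Must a Gain in the Farris Zone Be Paid for Elsewhere?

The improvement in Theorem 1 is exact but minute. If we accept a loss that is exponentially small relative to the error of ML itself, then much more can be gained.

Take four taxa and $T=12|34$. Let $\theta_F$ be the extreme point of the Farris Zone studied by Steel and Penny (2000, Theorem 5). Here $p(e)=0$ on the edges leading to taxa 1 and 2, and the other three edges are saturated. Write $\operatorname{err}=1-\rho$ for the error probability.

THEOREM 3. *Let $n=4$ and $r\ge2$. Every neighborhood of $\theta_F$ contains a nonempty open set $\Theta$ of interior parameters with the following property. There are constants $\alpha,\gamma>0$ and a set $\mathcal B$ of pattern frequency vectors such that, for all sufficiently large $k$ and every ML method $M$, the method*

$$M^\dagger:\quad\text{return } T \text{ if the observed frequencies lie in }\mathcal B,\text{ and otherwise follow } M$$

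*satisfies*

(i) $\operatorname{err}(M^\dagger,S,\theta)\le(1+e^{-\gamma k})\operatorname{err}(M,S,\theta)$ *for every tree $S$ and every $\theta$;*

(ii) $\operatorname{err}(M^\dagger,T,\theta)\le e^{-5\alpha k}$ *and* $\operatorname{err}(M,T,\theta)\ge e^{-4\alpha k}$ *for every $\theta\in\Theta$.*

The proof is in section (c) of the appendix. By (ii), ML needs at least $5/4$ times as many sites as $M^\dagger$ on $\Theta$, in the limit of small error probabilities. By (i), $M^\dagger$ is consistent, and its error never decays at a lower exponential rate than that of ML. The bound in (i) is uniform, so it covers the Felsenstein Zone and edge lengths that vary with $k$.

The closest precedent that we know comes from communication theory. Erez and Feder (2003) improved the error exponents of the generalized likelihood ratio test for certain Gaussian channels, without making any exponent worse. Our proof uses the same principle of moving a decision boundary at a place where it determines the error rate for only one side. The comparison of multinomial procedures through relative entropy goes back to Hoeffding (1965).

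## The Limits of These Results and Future Directions

Theorem 1 concerns what is possible in principle. The value of $k_0$ given by the proof is enormous, and the alignments on which $M^*$ overrules ML are very rare. The gain in Theorem 3 is larger, but it is asymptotic and is proved only for a small region of parameters on four taxa. We do not know whether one method can both dominate ML exactly and improve its error exponent.

The proof of Theorem 1 uses a site pattern with four different states, so the cases $r=2$ and $r=3$ remain open. So do models with rate variation or with more general substitution matrices. The mechanism behind the theorem is that two trees share an invariant but differ in how freely they can fit the patterns that appear in it. This suggests where to look in those models.

For the Jukes-Cantor model and long sequences, however, the question is settled. An advantage over ML on one tree need not be paid for on another.

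## LITERATURE CITED

BERGER, R. L. 1989. Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. J. Am. Stat. Assoc. **84**:192–199.

BRUNO, W. J., and A. L. HALPERN. 1999. Topological bias and inconsistency of maximum likelihood using wrong models. Mol. Biol. Evol. **16**:564–566.

CHANG, J. T. 1996. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. Math. Biosci. **137**:51–73.

COVER, T. M., and J. A. THOMAS. 2006. Elements of information theory. 2nd edition. Wiley, Hoboken, N.J.

EREZ, E., and M. FEDER. 2003. Improving the generalized likelihood ratio test for unknown linear Gaussian channels. IEEE Trans. Inf. Theory **49**:919–936.

FELSENSTEIN, J. 1978. Cases in which parsimony or compatibility methods will be positively misleading. Syst. Zool. **27**:401–410.

FELSENSTEIN, J. 1981. A likelihood approach to character weighting and what it tells us about parsimony and compatibility. Biol. J. Linn. Soc. **16**:183–196.

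HOEFFDING, W. 1965. Asymptotically optimal tests for multinomial distributions. Ann. Math. Stat. **36**:369–401.

HSUAN, F. C. 1979. A stepwise Bayesian procedure. Ann. Stat. **7**:860–868.

LAKE, J. A. 1987. A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. Mol. Biol. Evol. **4**:167–191.

MOSSEL, E., S. ROCH, and M. STEEL. 2009. Shrinkage effect in ancestral maximum likelihood. IEEE/ACM Trans. Comput. Biol. Bioinform. **6**:126–133.

ROCH, S., and A. SLY. 2017. Phase transition in the sample complexity of likelihood-based phylogeny inference. Probab. Theory Relat. Fields **169**:3–62.

SIDDALL, M. E. 1998. Success of parsimony in the four-taxon case: long-branch repulsion by likelihood in the Farris Zone. Cladistics **14**:209–220.

STEEL, M., and D. PENNY. 2000. Parsimony, likelihood, and the role of models in molecular phylogenetics. Mol. Biol. Evol. **17**:839–850.

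ŠTEFANKOVIČ, D., and E. VIGODA. 2007. Pitfalls of heterogeneous processes for phylogenetic reconstruction. Syst. Biol. **56**:113–124.

STEIN, C. 1956. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. Proc. Third Berkeley Symp. Math. Stat. Probab. **1**:197–206.

SWOFFORD, D. L., P. J. WADDELL, J. P. HUELSENBECK, P. G. FOSTER, P. O. LEWIS, and J. S. ROGERS. 2001. Bias in phylogenetic estimation and its relevance to the choice between parsimony and likelihood methods. Syst. Biol. **50**:525–539.

TUFFLEY, C., and M. STEEL. 1997. Links between maximum likelihood and maximum parsimony under a simple model of site substitution. Bull. Math. Biol. **59**:581–607.

YANG, Z. 1997. How often do wrong models produce better phylogenies? Mol. Biol. Evol. **14**:105–108.

## Appendix

Notation introduced in each section is local to that section.

### (a) Proof of Theorem 1

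Fix a tree $T_1$ and an internal edge $e_0$. The four adjacent edges $e_1,\dots,e_4$ lead to four subtrees, which we call clades 1 to 4. A clade may be a single leaf. Number them so that $T_1=12|34$, and let $T_2=13|24$ and $T_3=14|23$ be the other two arrangements of the same clades. We use the same edge names in all three trees.

The $2n-4$ edges other than $e_0$ define the same splits in all three trees. For each of these splits, fix a *marker*: a pattern with state 0 on one side and state 1 on the other.

We also use eight patterns that are constant on each clade. Listing the states of clades 1 to 4, they are

$$u_1=0011,\qquad u_2=0101,\qquad u_3=0110,\qquad z=0123,$$
$$v=0012,\qquad v'=1200,\qquad x=1002,\qquad y=0120.$$

Each symbol denotes one specific pattern, and also serves as a variable for the probability of that pattern.

#### Invariants

Put $A=v'-z$ and $B=zA+(x-z)(y-z)$. For $j\ge1$, define the homogeneous polynomial

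$$g_j=(vA)^j(B+A^2)-u_1AB^j.$$

LEMMA 1. *Let $\theta$ be interior. On both $T_1$ and $T_2$, we have $u_3+z=x+y$. On $T_2$, every $g_j$ is zero. On $T_1$, $g_j$ and $g_{j+1}$ are never both zero.*

*Proof.* Consider the probability that every leaf of clade $i$ has state $a$, given state $s$ at the inner end of $e_i$. This is a positive constant times $1+\beta_i[s=a]$ for some $\beta_i>0$, where $[\cdot]$ denotes an indicator. Indeed, this form holds for a single leaf, and it is preserved both by taking products and by passing along an edge. The transition probability on $e_0$ is proportional to $\beta_0+[s=s']$, with $\beta_0>0$.

Sum over the states at the two ends of $e_0$. On $T_1$, each of our eight patterns $\chi$ then has probability

$$\lambda\Big(r+\sum_{i=1}^4\beta_i+\sum_{1\le i<i'\le 4}\beta_i\beta_{i'}[\chi_i=\chi_{i'}]+\beta_0R_{12}R_{34}\Big).$$

Here $\lambda>0$ does not depend on $\chi$, and $R_{ii'}=r+\beta_i+\beta_{i'}+\beta_i\beta_{i'}[\chi_i=\chi_{i'}]$. On $T_2$, the last term is $\beta_0R_{13}R_{24}$ instead.

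On both trees, therefore,

$$x-z=\lambda\beta_2\beta_3,\qquad y-z=\lambda\beta_1\beta_4,\qquad u_3-z=\lambda(\beta_2\beta_3+\beta_1\beta_4).$$

This proves the first claim.

On $T_2$ we also have $v-z=\lambda\beta_1\beta_2$, $A=\lambda\beta_3\beta_4$, and $u_1=v+A$. Hence $vA=B$ and $u_1A=B+A^2$, so $g_j=0$.

On $T_1$ we have $v-z>\lambda\beta_1\beta_2$ and $A>\lambda\beta_3\beta_4$. Hence $vA>B>0$, and

$$g_{j+1}-Bg_j=(vA)^j(B+A^2)(vA-B)>0.\qquad\square$$

Put $R=2j+1$ and $G_j=xy\,u_3^{2R+1}g_j^2$. We next change the signs of the coefficients of $G_j$ without changing its value on either tree.

LEMMA 2. *There is a homogeneous polynomial $F_j$ with integer coefficients such that $F_j-G_j$ is divisible by $u_3+z-x-y$. Every monomial of $F_j$ has the form*

$$u_1^{2-i}\,v^{ij}\,(v')^{h}\,x^ay^bu_3^cz^d,\qquad i\in\{0,1,2\},\tag{1}$$

*and its coefficient is positive if $a=b$ and negative if $a\ne b$.*

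*Proof.* Write $U=u_3+z$. For $0\le a,b\le R$, put $w(a,b)=3$ if $a=b$ and $w(a,b)=1$ otherwise. Put $w=0$ outside this square. Define

$$H=(U-x-y)\sum_{a,b}w(a,b)\,x^ay^bU^{2R-a-b}=\sum_{a,b}\bar w(a,b)\,x^ay^bU^{2R+1-a-b},$$

where $\bar w(a,b)=w(a,b)-w(a-1,b)-w(a,b-1)$.

If $a=b$, then $\bar w\ge1$ inside the square and $\bar w=0$ outside it. If $a\neq b$, then $\bar w\le0$, because every point of the square other than the origin has a predecessor in the square. Moreover, $\bar w\le-1$ if $a\ne b$ and $1\le a,b\le R$. Thus the coefficients of $H$ have the required signs, and $H$ contains $x^ay^bu_3^{2R+1-a-b}$ whenever $1\le a,b\le R$.

Every monomial $\mu$ of $G_j$ has the form (1), with $1\le a,b\le R$ and $c=2R+1$. So

$$\mu'=\mu\big/\big(x^ay^bu_3^{2R+1-a-b}\big)$$

is a monomial free of $x$ and $y$. The sum $\sum_\mu\mu'H$ has the required signs, so no cancellation occurs in it, and it contains every $\mu$. Take $F_j=G_j+C\sum_\mu\mu'H$, where the integer $C$ exceeds the absolute value of every coefficient of $G_j$. $\square$

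#### Likelihoods

We now determine the ML tree for certain alignments in which nearly all sites are constant. Padding with constant sites was used by Tuffley and Steel (1997) to link ML with MP. Here the number of variable sites also grows, and we need the leading constants.

Put $K=(r-1)k$ and, with the convention $0^0=1$,

$$\Psi(a,b,c)=\max_{\xi,\zeta\ge0}\ \xi^a\zeta^b(\xi+\zeta)^ce^{-\xi-\zeta}.$$

LEMMA 3. *Fix $j\ge2n$, $\nu\in\{0,1\}$, and nonnegative integers $m,J,J',a,b,c,d$ with $J'>J$. Let $k,N\to\infty$, with $k$ of order $N^{2j+1}$. Let $D$ be an alignment of $k$ sites in which the eight patterns have the counts given by the exponents in*

$$u_1^N\,u_2^{N+m}\,v^J\,(v')^{J'}x^ay^bu_3^cz^d,$$

*each marker occurs $\nu$ times, and all other sites have state 0 throughout. Let $l$ be the parsimony score of $D$ on $T_1$, and put*

$$s=a+b+c+\nu(2n-6),\qquad \Lambda=r^{-k}K^{-l}N^{l-s}e^{-3N-\nu(2n-8)}.$$

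*Then*

$$L(T_1,D)\sim\Lambda\,\Psi(a+\nu,\,b+\nu,\,c),\tag{2}$$

$$L(T_2,D)\sim\Lambda\,(K/N)^mN^{-2J}\,\Psi(a+\nu+J,\,b+\nu+J,\,c).\tag{3}$$

*Moreover, $L(S,D)=o\big(L(T_1,D)+L(T_2,D)\big)$ for $S=T_3$. If $\nu=1$, the same holds for every tree $S\ne T_1,T_2$.*

*Proof. Step 1: bounds valid on any tree.* Use the parameters $t_e=kp(e)/(1-p(e))\in[0,K]$, and write $|t|=\sum_e t_e$. For a pattern $\chi$,

$$rP(\chi)=\prod_e(1+t_e/k)^{-1}\ \sum\ \prod_{e\text{ changed}}\frac{t_e}{K},\tag{4}$$

where the sum is over all extensions of $\chi$ to the internal vertices.

Since $D$ has $O(N)$ variable sites, taking every $t_e=1$ gives $r^kP(D)\ge k^{-O(N)}$. On the other hand, $rP(\chi)\le1$ for every $\chi$. For the constant pattern, $rP(\chi)\le1-\max_e p(e)$, because two leaves separated by $e$ differ with probability at least $p(e)$. As $p(e)\ge t_e/(rk)$, we obtain $r^kP(D)\le e^{-|t|/C}$ for a constant $C$.

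Every maximizer of the likelihood therefore has $|t|=O(N\log k)$, and we may assume that $|t|\le N^2$. By (4), a pattern of parsimony score $l(\chi)$ then satisfies

$$rP(\chi)\le C\,(N^2/k)^{l(\chi)}.\tag{5}$$

*Step 2: leading terms on $T_1$ and $T_2$.* Let $Q_\chi(t)$ be the sum of $\prod_{e\text{ changed}}t_e$ over the most parsimonious extensions of $\chi$. For the marker of an edge $e$, this is $t_e$.

For our eight patterns, a most parsimonious extension has no change inside a clade. If the root of a clade had a state different from that of its leaves, there would be at least two changes inside the clade, and removing them would add at most one change on the edge above. Writing $t_i$ for $t_{e_i}$, we thus obtain the following polynomials.

| Pattern | $Q_\chi$ on $T_1$ | $Q_\chi$ on $T_2$ |
|---|---|---|
| $u_1$ | $t_0$ | $t_1t_2+t_3t_4$ |
| $u_2$ | $t_1t_3+t_2t_4$ | $t_0$ |
| $u_3$ | $t_1t_4+t_2t_3$ | $t_1t_4+t_2t_3$ |
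| $x$ | $t_1t_4$ | $t_1t_4$ |
| $y$ | $t_2t_3$ | $t_2t_3$ |
| $v$ | $t_3t_4+t_0(t_3+t_4)$ | $t_3t_4$ |
| $v'$ | $t_1t_2+t_0(t_1+t_2)$ | $t_1t_2$ |
| $z$ | $E+t_0(t_1+t_2)(t_3+t_4)$ | $E+t_0(t_1+t_3)(t_2+t_4)$ |

Here $E$ is the sum of the four products of three of $t_1,\dots,t_4$.

For the constant pattern, the sum in (4) is $1+O(N^6/k^3)$. Also, $\prod_e(1+t_e/k)^{k}=e^{|t|+O(N^4/k)}$. Uniformly for $|t|\le N^2$, it follows that

$$r^kK^{l}\,P(D\mid T_1,t)=(1+o(1))\,e^{-|t|}\prod_{\text{variable sites}}\big(Q_\chi(t)+\delta_\chi\big),\tag{6}$$

where $0\le\delta_\chi=O(N^8/k)=o(1/N)$. The same holds on $T_2$, with $l$ replaced by its parsimony score $l-m$.

*Step 3: maximizing on $T_1$.* Write the right side of (6) as $(1+o(1))WV$, where

$$W=e^{-|t|}\big[(t_0+\delta_{u_1})(t_1t_3+t_2t_4+\delta_{u_2})\big]^N$$

and $V$ is the product of the boundedly many remaining factors. Put $W_0=N^{3N}e^{-3N}$ and $q=l-3N-s$. The integer $q$ does not depend on $N$.

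Call the coordinates other than $t_0,t_1,t_3$ *minor*, and let $\omega$ be their sum. If $t_0,t_1,t_3\sim N$ and the minor coordinates stay bounded, the table gives

$$N^{-q}V=t_4^{a+\nu}\,t_2^{b+\nu}\,(t_2+t_4)^c\prod_f t_f^{\nu}+o(1),\tag{7}$$

where $f$ runs over the $2n-8$ edges inside the clades. If $t_0=t_1=t_3=N$ exactly, then also $W\sim W_0e^{-\omega}$. Choosing the best fixed values for the minor coordinates proves the lower bound in (2).

For the upper bound, let $t$ maximize the likelihood. Since $V\le N^{O(1)}$, the lower bound gives $W\ge N^{-O(1)}W_0$. Taking $N$th roots shows that $\tau=t/N$ asymptotically maximizes

$$e^{-|\tau|}\,\tau_0(\tau_1\tau_3+\tau_2\tau_4).$$

This function vanishes at infinity. The inequality $\tau_1\tau_3+\tau_2\tau_4\le(\tau_1+\tau_2+\tau_3+\tau_4)^2/4$ shows that its maximum is $e^{-3}$. The maximum is attained only at $\tau_0=\tau_1=\tau_3=1$ and at $\tau_0=\tau_2=\tau_4=1$, with all other coordinates zero. It suffices to treat subsequences along which $\tau$ tends to one of these two points.

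At the first point, $\omega=o(N)$, so $Nt_2t_4/(t_1t_3)=o(1)\,\omega$. Using $\xi^Ne^{-\xi}\le N^Ne^{-N}$ and the table, we get

$$W\le W_0\,e^{-(1-o(1))\omega+o(1)},\qquad V\le CN^q(1+\omega)^C.$$

Comparison with the lower bound shows that $\omega$ is bounded. Then (7) applies and gives the upper bound in (2). The second point gives the same value, by the symmetry $1\leftrightarrow2$, $3\leftrightarrow4$ and the symmetry of $\Psi$ in its first two arguments.

*Step 4: maximizing on $T_2$.* The same argument applies. The two limit points are now $\tau_0=\tau_1=\tau_2=1$ and $\tau_0=\tau_3=\tau_4=1$. At the first, (7) is replaced by

$$N^{-(q-m-2J)}V=t_4^{a+\nu+J}\,t_3^{b+\nu+J}\,(t_3+t_4)^c\prod_f t_f^{\nu}+o(1).$$

At the second, the roles of $v$ and $v'$ are exchanged, so $WV=O(W_0N^{q-m-2J'})$. This is negligible because $J'>J$. Hence (3) holds.

*Step 5: other trees.* On $T_3$, both $u_1$ and $u_2$ have score 2. By (5), $r^kL(T_3,D)\le(CN^2/k)^{4N}$. This is negligible compared with $r^kL(T_1,D)\ge k^{-3N-O(1)}$.

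Now let $\nu=1$ and $S\ne T_1,T_2,T_3$. Then $S$ lacks one of the $2n-4$ shared splits, so the markers have total score at least $2n-3$ on $S$.

Form $D_0$ from $D$ by deleting the markers and keeping only one leaf from each clade. Let $L_0$ be the largest likelihood of $D_0$ on a four-leaf tree. The restriction of a Poisson model to four leaves is again a Poisson model, and discarding leaves can only increase the probability of a site. Therefore (5) gives

$$L(S,D)\le C\,L_0\,(N^2/k)^{2n-3}.$$

Apply the parts of the lemma already proved to $D_0$, with four taxa, $\nu=0$, and $k-2n+4$ sites. The change in $k$ multiplies the powers of $K$ by $(1+O(1/k))^{O(N)}\to1$, and the parsimony scores fall by $2n-4$. Hence

$$L_0\le Ck^{2n-4}\big(L(T_1,D)+L(T_2,D)\big).$$

The claim follows, since $N^{4n-6}/k\to0$. $\square$

Fix $j\ge2n$. Given integers $c_0$ and $N$, let the *background* consist of the sites

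$$u_1^{N-3}\,u_2^{N}\,v^{j}\,(v')^{3j+1}\,u_3^{c_0},$$

one copy of each marker, and enough sites of constant state 0 to make $k-\deg F_j$ sites in all. For a monomial $\mu$ of $F_j$, a *$\mu$-alignment* consists of the background together with the sites listed in $\mu$, in any order.

LEMMA 4. *One can choose $c_0$ and $N=N(k)=o(k)$ so that the following holds for all large $k$. For every monomial $\mu$ of $F_j$, written as in (1), each $\mu$-alignment has a unique ML tree. This tree is $T_2$ if $a=b$, and it is $T_1$ if $a\ne b$.*

*Proof.* Define

$$\Phi(a,b)=\max_{0\le\xi\le1}(2\xi)^a(2-2\xi)^b.$$

Then

$$\Psi(a,b,c)=2^{-a-b}\,\Phi(a,b)\Big(\frac{a+b+c}{e}\Big)^{a+b+c}.\tag{8}$$

Adding $J\ge1$ to both arguments of $\Phi$ multiplies the function being maximized by $(4\xi(1-\xi))^J$, which is less than 1 unless $\xi=1/2$. Hence the ratio

$$\Omega(a,b,J)=\frac{\Phi(a+1,\,b+1)}{\Phi(a+1+J,\,b+1+J)}$$

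equals 1 if $a=b$ and exceeds 1 otherwise.

For a monomial (1), put $m=i+1$. Since $F_j$ has finitely many monomials, we can fix $\eta\in(0,1)$ such that $(1-\eta)^m\,\Omega(a,b,mj)>1$ for all those with $a\ne b$. For those with $a=b$, this quantity is less than 1.

Given $c_0$, put $\kappa=(1-\eta)(c_0/2)^{2j}$ and $N=\lfloor(\kappa K)^{1/(2j+1)}\rfloor$. Lemma 3 applies to a $\mu$-alignment with $N-m$ in place of $N$, and with $\nu=1$, $J=mj$, and $J'=3j+1+h>J$. It shows that trees other than $T_1$ and $T_2$ are eventually not ML trees, and that

$$\lim_{k\to\infty}\frac{L(T_1,D)}{L(T_2,D)}=\kappa^m\,\frac{\Psi(a+1,\,b+1,\,c_0+c)}{\Psi(a+1+mj,\,b+1+mj,\,c_0+c)}.$$

By (8), the ratio of the two values of $\Psi$ is asymptotic to $(2/c_0)^{2mj}\,\Omega(a,b,mj)$ as $c_0\to\infty$. The right side therefore tends to $(1-\eta)^m\,\Omega(a,b,mj)$. Fix $c_0$ so large that the right side is on the same side of 1 as this limit for every monomial, and then take $k$ large. $\square$

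#### The improved method

Let $f_\mu$ be the coefficient of $\mu$ in $F_j$. For each $\mu$, choose $|f_\mu|$ different $\mu$-alignments, and change the decision of $M$ on them as follows.

- If $f_\mu>0$, then $M$ returns $T_2$ on these alignments, by Lemmas 2 and 4. Return $T_1$ instead.
- If $f_\mu<0$, then $M$ returns $T_1$ on these alignments. Return $T_2$ instead.

Let $\Pi_j$ be the product of the probabilities of the background sites. Under any tree and any parameters, a $\mu$-alignment has probability $\Pi_j\mu$. The exchange therefore adds $\Pi_jF_j$ to the probability of returning $T_1$, and subtracts the same amount from the probability of returning $T_2$. It does not affect the probability of returning any other tree.

Let $\theta$ be interior. By Lemmas 1 and 2, $F_j=G_j$ on both $T_1$ and $T_2$, and $G_j=0$ on $T_2$. So the reconstruction probability increases by $\Pi_jG_j\ge0$ when the true tree is $T_1$, and it is unchanged for every other true tree.

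Make one such exchange for every choice of the tree $T_1$ and for both $j=2n$ and $j=2n+1$. The total number of alignments needed does not depend on $k$, while the number of $\mu$-alignments tends to infinity for each $\mu$. For large $k$, all the chosen alignments can thus be taken distinct, and the effects of the exchanges add.

Call the resulting method $M^*$. For every tree $T$ and every interior $\theta$,

$$\rho(M^*,T,\theta)-\rho(M,T,\theta)=\Pi_{2n}G_{2n}+\Pi_{2n+1}G_{2n+1},$$

where the terms on the right are those constructed with $T_1=T$. All pattern probabilities are positive, so this sum is positive by Lemma 1. The weak inequality for other $\theta$ follows by continuity. No choice that we made depends on $M$, so neither does $k_0$. $\square$

### (b) Proof of Theorem 2

Let $\theta_w$ give every edge the same mutation probability $p$, where $w=p/((r-1)(1-p))$. If $D$ has parsimony score $l$ on $T$, then

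$$P(D\mid T,\theta_w)=Z\sum_{i\ge l}a_iw^i.$$

Here $Z$ does not depend on $T$, and $a_i$ counts the assignments of ancestral sequences with $i$ changes. We have $a_l\ge1$ and $\sum_i a_i=r^{k(n-2)}$. Fix $0<w<r^{-k(n-2)}$. A tree of lower score then has strictly higher probability, so the set $\mathcal T(D)$ of trees maximizing $P(D\mid T,\theta_w)$ consists of MP trees.

Let $M$ return a tree in $\mathcal T(D)$ that maximizes $\int P(D\mid T,\theta)\,d\theta$ over that set. Suppose that $\rho(M',T,\theta)\ge\rho(M,T,\theta)$ for all $(T,\theta)$.

A method maximizes $\sum_T\rho(\cdot,T,\theta_w)$ exactly when it always returns a tree in $\mathcal T(D)$. Since $M$ does so, $M'$ must do so too. Among such methods, $M$ maximizes $\sum_T\int\rho(\cdot,T,\theta)\,d\theta$. The nonnegative continuous functions $\rho(M',T,\cdot)-\rho(M,T,\cdot)$ therefore have integral zero, so they vanish. Thus $M'$ does not dominate $M$. $\square$

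### (c) Proof of Theorem 3

Let $T_1=T=12|34$, $T_2=13|24$, and $T_3=14|23$, and let $\mathcal M_i$ be the set of pattern distributions on $T_i$. Write $\mathrm{KL}(f\|p)=\sum_\chi f(\chi)\log(f(\chi)/p(\chi))$. For an alignment with frequency vector $f$, the ML trees are those that minimize $\min_{p\in\mathcal M_i}\mathrm{KL}(f\|p)$.

For an edge $e$, put $\phi_e=1-rp(e)/(r-1)\in[0,1]$. The edge copies its state with probability $\phi_e$, and otherwise draws a uniform state. We write $\phi_0$ for the central edge and $\phi_1,\dots,\phi_4$ for the pendant edges.

For vertices $a,b$ with states $\chi_a,\chi_b$, let $\phi_{ab}$ be the product of the $\phi_e$ along the path between them, and let $I_{ab}=r[\chi_a=\chi_b]-1$. The transition probability from $a$ to $b$ is $(1+\phi_{ab}I_{ab})/r$, and $I_{ab}$ has mean $(r-1)\phi_{ab}$.

#### Local coordinates

Let $\epsilon\to0$, and put $\sigma=\sqrt{r-1}\,\epsilon^{3/2}$. Let $p^\circ$ be the distribution with

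$$\phi_0=1,\qquad\phi_1=\phi_2=e^{-\epsilon/2},\qquad\phi_3=\phi_4=\epsilon.$$

For $i=3,4$, put $\Delta_i=I_{1i}-I_{2i}$ and $m_i=(I_{1i}+I_{2i})/2$. Let $H$ be $[\chi_1\ne\chi_2]$ minus its mean under $p^\circ$. Consider the six functions

$$\Delta_3+\Delta_4,\qquad\Delta_3-\Delta_4,\qquad I_{34},\qquad m_3,\qquad m_4,\qquad H.$$

If $\phi_3$ and $\phi_4$ are set to zero, these functions have mean zero and are mutually orthogonal. This change multiplies each pattern probability by $1+O(\epsilon)$. The mean-zero functions in $L^2(p^\circ)$ therefore have an orthonormal basis $\psi_1,\dots,\psi_d$, with $d=r^4-1$, whose first six members are within $o(1)$ in norm of the normalizations of these functions. Direct calculation gives

$$\|\Delta_3\pm\Delta_4\|^2\sim4(r-1)\epsilon,\qquad\|I_{34}\|^2\sim\|m_i\|^2\sim r-1,\qquad\|H\|^2\sim(1-1/r)\epsilon.$$

We say that $f(y)=p^\circ(1+\sigma\sum_j y_j\psi_j)$ has *coordinates* $y\in\mathbb R^d$. The smallest value of $p^\circ$ is of order $\epsilon$, so $\sigma\psi_j=O(\epsilon)$ at every pattern. Taylor expansion now gives, uniformly for bounded $y$ and $y'$,

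$$\mathrm{KL}\big(f(y)\,\|\,f(y')\big)=\sigma^2\big(\tfrac12|y-y'|^2+o(1)\big).\tag{9}$$

Define three subsets of $\mathbb R^d$. In each, $y_4,y_5,y_6$ are unrestricted and $y_7=\dots=y_d=0$. The conditions on the first three coordinates are

$$\begin{aligned}
\Gamma_1&:\quad |y_1|\le1,\quad y_2=0,\quad y_3\ge0;\\
\Gamma_2&:\quad |y_1|+|y_2|\le1,\quad y_2\ge0,\quad y_3=0;\\
\Gamma_3&:\quad |y_1|+|y_2|\le1,\quad y_2\le0,\quad y_3=0.
\end{aligned}$$

LEMMA 5. *As $\epsilon\to0$, every limit point of coordinates of distributions in $\mathcal M_i$ lies in $\Gamma_i$. Conversely, every point of $\Gamma_i$ is the limit of such coordinates.*

*Proof.* Let $p\in\mathcal M_i$ have bounded coordinates, and write $\phi_{12}=e^{-\epsilon'}$. For $j=3,4$, let $o_j$ be the vertex at which the path from leaf $j$ meets the path between leaves 1 and 2. Put $\xi_j=\phi_{o_jj}$, and define the position $s_j\in[-1,1]$ by $\phi_{1o_j}=e^{-\epsilon'(1-s_j)/2}$.

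By the Cauchy-Schwarz inequality, the means of a function under $p$ and $p^\circ$ differ by $O(\sigma)$ times its norm. Applying this to $H$, $I_{13}$, $I_{14}$, and $I_{34}$ gives

$$\epsilon'=\epsilon+O(\epsilon^2),\qquad\xi_j=\epsilon+O(\sigma),\qquad\phi_{34}=O(\sigma).\tag{10}$$

Given the states at $o_3$ and $o_4$, the probability of $(\chi_3,\chi_4)$ is $r^{-2}$ times

$$1+\xi_3I_{o_33}+\xi_4I_{o_44}+\phi_{34}I_{34}+o(\sigma).$$

On $T_2$ and $T_3$ this holds because $\phi_{34}\le\xi_3\xi_4=o(\sigma)$. On $T_1$ the remainder is exactly $\phi_0\phi_{34}(I_{o_33}I_{o_44}-I_{34})$, and $\phi_0\phi_{34}=(\xi_3\xi_4\phi_{34})^{1/2}=O(\epsilon^{7/4})$.

Now condition on $\chi_1$ and $\chi_2$. If they differ, the state at $o_j$ equals $\chi_1$ or $\chi_2$ with probabilities $(1\pm s_j)/2+O(\epsilon)$, respectively. If they agree, it equals their common value with probability $1-O(\epsilon)$. Averaging over this state therefore replaces $I_{o_jj}$ by $m_j+s_j\Delta_j/2+O(\epsilon)$.

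The ratio of the distributions of $(\chi_1,\chi_2)$ under $p$ and $p^\circ$ is $1+\beta H$, with $\beta=O(\epsilon)$. Dividing our expansion of $p$ by the corresponding expansion of $p^\circ$, we obtain

$$\frac{p}{p^\circ}-1=\frac\epsilon2(s_3\Delta_3+s_4\Delta_4)+\phi_{34}I_{34}+\sum_{j=3,4}(\xi_j-\epsilon)m_j+\beta H+o(\sigma)$$

in $L^2(p^\circ)$. Here we used $\|\Delta_j\|\to0$ to replace $\xi_j\Delta_j$ by $\epsilon\Delta_j$. Up to $o(1)$, the coordinates of $p$ thus satisfy

$$y_1=\frac{s_3+s_4}{2},\qquad y_2=\frac{s_3-s_4}{2},\qquad y_3=\frac{\phi_{34}}{\epsilon^{3/2}},\qquad y_7=\dots=y_d=0.$$

On $T_1$ we have $s_3=s_4$. On $T_2$ we have $s_3\ge s_4$, and on $T_3$ we have $s_3\le s_4$. In these last two cases $\phi_{34}=o(\sigma)$. This proves the first claim.

Conversely, let $y\in\Gamma_i$. Choose $s_3,s_4$ to match $y_1,y_2$, and choose $\xi_3,\xi_4,\epsilon'$ to match $y_4,y_5,y_6$. On $T_2$ and $T_3$ this specifies valid edge parameters. On $T_1$, also put

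$$\phi_{34}=\max(y_3\epsilon^{3/2},\,\xi_3\xi_4),\qquad\phi_0=(\xi_3\xi_4/\phi_{34})^{1/2},\qquad\phi_j=\xi_j/\phi_0\quad(j=3,4).$$

These values lie in $[0,1]$ for small $\epsilon$. In each case (10) holds, so the same expansion applies. $\square$

By Lemma 5 and (9), for each fixed $y$,

$$\sigma^{-2}\min_{p\in\mathcal M_i}\mathrm{KL}(f(y)\|p)\ \longrightarrow\ \tfrac12\operatorname{dist}(y,\Gamma_i)^2.\tag{11}$$

Distributions with large coordinates cannot attain the minimum, by (9) and the convexity of $\mathrm{KL}$ in its second argument.

Let $O_i$ be the open set of points that are strictly closer to some other $\Gamma_j$ than to $\Gamma_i$. The minimum in (11) is a continuous function of a positive frequency vector. Hence:

(∗) If $y\in O_i$ and $\epsilon$ is small enough, then $T_i$ is not an ML tree for any frequency vector in some neighborhood of $f(y)$.

#### The region to be reassigned

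Put $y^*=(0,0,7,0,\dots,0)\in\Gamma_1$, and define

$$B=\{y:|y-y^*|^2\le40\},\qquad\mathcal B=f(B).$$

LEMMA 6. *For $i=2,3$, there are a finite set $Y\subset O_i$ and constants $R,\eta>0$ such that*

$$\operatorname{dist}(\lambda,Y)^2\le\operatorname{dist}(\lambda,B)^2-\eta$$

*whenever $|\lambda|\ge R$ or $\operatorname{dist}(\lambda,\Gamma_i)\le\eta$.*

*Proof.* By symmetry, take $i=2$. The set $O_2$ contains the line $\{(0,-\tfrac12,t,0,\dots,0):t\in\mathbb R\}$, which is closer to $\Gamma_3$. Also, any point becomes closer to $\Gamma_1$ than to $\Gamma_2$ when its third coordinate is made large enough. No nonzero linear function is therefore bounded above on $O_2$, so the convex hull of $O_2$ is $\mathbb R^d$.

Choose a finite $Y\subset O_2$ whose convex hull contains all points within distance 1 of $B$. For every $\lambda$,

$$\max_{y\in Y}\langle y,\lambda\rangle\ge\max_{y\in B}\langle y,\lambda\rangle+|\lambda|.$$

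Thus $\operatorname{dist}(\lambda,Y)^2\le\operatorname{dist}(\lambda,B)^2+C-2|\lambda|$ for a constant $C$. Choose $R$ with $C-2R\le-1$.

Now let $\lambda\in\Gamma_2$, so that $0\le\lambda_2\le1$. Replace its second and third coordinates by $\lambda_2/2$ and $\lambda_2/2+t$, where $t>0$. The resulting point is closer to $\Gamma_1$ than to $\Gamma_2$. Hence $\operatorname{dist}(\lambda,O_2)\le\lambda_2/\sqrt2$. On the other hand,

$$\operatorname{dist}(\lambda,B)\ge\sqrt{49+\lambda_2^2}-\sqrt{40}>\lambda_2/\sqrt2,$$

because $\sqrt{49+c^2}-c/\sqrt2$ decreases on $[0,1]$ to the value $\sqrt{40.5}$.

Each $\lambda\in\Gamma_2$ is thus strictly closer to some point of $O_2$ than to $B$. By compactness, finitely many points of $O_2$ achieve this, with a uniform margin, on a neighborhood of $\Gamma_2\cap\{|\lambda|\le R+1\}$. Add them to $Y$, and take $\eta\le1$ small. $\square$

We use the standard bounds for multinomial probabilities (Cover and Thomas 2006, section 11.1). There are at most $(k+1)^{r^4}$ possible frequency vectors for $k$ sites. Under $p$, each such vector $f$ satisfies

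$$(k+1)^{-r^4}e^{-k\,\mathrm{KL}(f\|p)}\le P(f)\le e^{-k\,\mathrm{KL}(f\|p)}.\tag{12}$$

#### Proof of (i)

When $S=T_1$, the change from $M$ to $M^\dagger$ can only reduce the error. So let $i\in\{2,3\}$, and let $p\in\mathcal M_i$ be strictly positive. Define $\lambda\in\mathbb R^d$ by

$$\log(p/p^\circ)=\text{constant}+\sigma\sum_j\lambda_j\psi_j.$$

We have $\mathrm{KL}(f\|p)=\mathrm{KL}(f\|p^\circ)-\sum f\log(p/p^\circ)$. For $y\in B\cup Y$, equation (9) therefore gives

$$\mathrm{KL}(f(y)\|p)=\sigma^2\big(\tfrac12|y-\lambda|^2+o(1)\big)+c(p),$$

where $c(p)$ does not depend on $y$, and the $o(1)$ term does not depend on $p$.

If $|\lambda|\le R$, expanding the exponential shows that $p$ has coordinates $\lambda+o(1)$. Lemma 5 then gives $\operatorname{dist}(\lambda,\Gamma_i)\le\eta$ for all such $p$, once $\epsilon$ is small. So Lemma 6 applies to every $p$, and

$$\min_{y\in Y}\mathrm{KL}(f(y)\|p)\le\min_{f\in\mathcal B}\mathrm{KL}(f\|p)-\sigma^2\eta/4.\tag{13}$$

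Fix $\epsilon$ small enough that (13) holds and that (∗) applies to each point of $Y$.

Each $f(y)$ with $y\in Y$ is a convex combination of frequency vectors for $k$ sites that lie within $O(1/k)$ of it. For one of these, say $f'$, the linear function $f\mapsto-\sum f\log p$ is no larger than at $f(y)$. Since entropy is continuous,

$$\mathrm{KL}(f'\|p)\le\mathrm{KL}(f(y)\|p)+o(1)\qquad\text{as }k\to\infty,$$

uniformly in $p$. By (∗), for large $k$ the method $M$ does not return $T_i$ at $f'$.

Take $y$ to attain the minimum in (13). By (12), the probability that the frequencies fall in $\mathcal B$ is at most

$$(k+1)^{2r^4}e^{-k(\sigma^2\eta/4-o(1))}P(f')\le e^{-\gamma k}\operatorname{err}(M,T_i,\theta),$$

where $\gamma=\sigma^2\eta/8$ and $k$ exceeds a bound that does not depend on $p$. This proves (i) for positive $p$. The remaining parameters follow by continuity.

#### Proof of (ii)

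On $T_1$, take the interior parameters $\theta^*$ given by

$$\phi_1=\phi_2=e^{-\epsilon/2},\qquad\phi_3=\phi_4=\sqrt7\,\epsilon^{3/4},\qquad\phi_0=\epsilon^{1/4}/\sqrt7.$$

These tend to $\theta_F$ as $\epsilon\to0$, and their distribution $p^*$ has coordinates $y^*+o(1)$.

The point $y^\circ=(0,\,2.5,\,1.99,\,0,\dots,0)$ has squared distance $6.25$ from $\Gamma_1$. Its squared distance from $\Gamma_2$ is at most $1.5^2+1.99^2<6.25$. So $y^\circ\in O_1$. Also, $|y^\circ-y^*|^2=31.3501$.

Take $\epsilon$ small enough for the proof of (i), for (∗) at $y^\circ$, and for $\theta^*$ to lie in the given neighborhood of $\theta_F$. By (9), we may also assume that $p^*$ lies in the interior of $\mathcal B$ and that

$$\mathrm{KL}(f(y^\circ)\|p^*)<15.7\,\sigma^2,\qquad\min_{y\in\partial B}\mathrm{KL}(f(y)\|p^*)>19.9\,\sigma^2.$$

By continuity, these statements hold for all parameters in an open neighborhood $\Theta$ of $\theta^*$. By convexity of $\mathrm{KL}$ in its first argument, the second bound extends from the boundary of $\mathcal B$ to all frequency vectors outside $\mathcal B$.

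By (∗), $M$ errs at every frequency vector near $f(y^\circ)$. The method $M^\dagger$ errs only outside $\mathcal B$. The bounds (12) now give (ii), with $\alpha=3.95\,\sigma^2$, for all $\theta\in\Theta$ and all sufficiently large $k$. $\square$
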